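# The $n^{2/3}$-Edge Threshold for Learning Generic Markov Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov Stochastic Block Model (MSBM), the communities of successive nodes form a Markov chain. Its parameters are known to be estimable when the average degree is at least of order $\log n$. We determine the local minimax rates at every sparsity level, for a fixed number of communities and for parameters with positive entries that satisfy a generic rank condition.

If the communities have distinct expected degrees, consistent estimation is possible exactly when the expected number of edges grows faster than $n^{2/3}$, whatever the number of communities. If two degrees coincide but the rows of the connectivity matrix remain distinct, the threshold is $n^{3/4}$. If two rows coincide, the model is not identifiable. For the spectrum of the transition matrix, the threshold is $n^{1/2}$. The upper bounds come from counting small time-stamped trees, and the lower bounds hold for all estimators.

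## 1 Introduction

Many networks are recorded one node at a time, so that the order of arrival is part of the data. The MSBM of Duchemin [6] models this situation. The communities of the $n$ nodes follow a Markov chain with transition matrix $P$ and stationary distribution $\pi$. Two nodes in communities $a$ and $b$ are then joined with probability $\alpha_nQ_{ab}$. The prediction methods of [6] take estimates of these parameters as input. We ask how sparse the graph can be before such estimates cease to exist.

**Parameter estimation in the MSBM.** Put $d=n\alpha_n$, which is the order of the average degree. The estimators of [6] first recover all the communities and then compute empirical frequencies. Theorems 2–4 of [6] bound the errors on $\alpha_nQ$, $\pi$ and $P$ by a multiple of $n^{-1/2}$, provided that $d$ exceeds a constant times $\log n$. This calls for about $n\log n$ edges. To our knowledge, no matching lower bound has been published, nor any estimator for the regime $d\to0$, in which almost every node is isolated.

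**Moment methods.** For the ordinary block model, Bickel, Chen and Levina [4] showed that tree counts give $\sqrt n$-consistent estimates under rank conditions, when $d$ is bounded away from zero and is $o(\sqrt n)$. Hidden Markov models (HMMs) can be learned by diagonalizing third-order moments [5, 9, 12]. Our estimators combine these two ideas.

For lower bounds, the closest works concern weak signals. In multi-reference alignment, the first moment that identifies the signal sets the sample complexity [3, 13]; see [2] for general latent-variable models. Abraham, Gassiat and Naulet [1] obtain minimax rates for two-state HMMs close to independence. Those arguments treat independent samples or a single observed sequence. In the MSBM, the labels are tied together both by the chain and by all the present and absent edges.

**Contributions.** We work with positive parameters that satisfy the rank condition A3 below, and with a connectivity matrix whose rows are distinct. Let $r=3$ if the communities have distinct expected degrees, and $r=4$ otherwise.

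- For $d\le1$, the local minimax rate for each of $P$, $\pi$ and $Q$ is $1\wedge(nd^r)^{-1/2}$. The exponent does not grow with the number of communities. For generic parameters, the condition $d\gtrsim\log n$ of [6] can therefore be weakened to $d\gg n^{-1/3}$, and no further.
- For $d\ge1$, the rates are $n^{-1/2}$ for $P$ and $\pi$, and $(nd)^{-1/2}$ for $Q$.
- The characteristic polynomial of $P$ can be estimated consistently exactly when $d\gg n^{-1/2}$.

The lower bounds rest on two facts. First, rotating the communities changes $P$, $\pi$ and $Q$ but preserves the moments of all time-stamped trees with at most two edges. Second, when $d$ is small, agreement of these moments controls the total variation distance between the laws of the whole graphs. We also show that the conditions on the rows and on the rank cannot be dropped.

**Outline.** Section 2 defines the model. Section 3 states the rates and describes the estimators. Section 4 presents the lower bounds. The proofs are in the Appendix.

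**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_\infty$ for the max norm, and $\mathbf 1$ for the all-ones vector. TV and KL denote total variation distance and Kullback–Leibler divergence. The letters $A$ and $c$ denote positive constants that may change from line to line. They never depend on $n$ or $\alpha_n$.

## 2 Model

**Markov Stochastic Block Model.** Fix a known integer $K\ge2$. Let $(C_i)$ be a stationary Markov chain on $[K]$ with transition matrix $P$ and stationary distribution $\pi$. Given the chain, the variables
$$X_{i,j}=X_{j,i}\sim\mathrm{Ber}\big(\alpha\,Q(C_i,C_j)\big),\qquad 1\le i<j\le n,$$
are independent. Here $\alpha=\alpha_n\in(0,1]$ is known, and $Q$ is the symmetric matrix called $Q_0$ in [6]. We observe $X$, with the nodes in their order of arrival. Its law is denoted by $\mathbb P_\theta$, where $\theta=(P,Q)$.

We set $d=n\alpha$, so the expected number of edges is of order $nd$. We also set
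$$\lambda=Q\pi,\qquad \bar q=\pi^\top\lambda,\qquad \Lambda=\mathrm{diag}(\lambda),\qquad D_\pi=\mathrm{diag}(\pi),\qquad \Pi=\mathbf 1\pi^\top .$$
A node of community $a$ has expected degree asymptotic to $d\lambda_a$, and we call $\lambda$ the *degree vector*. Finally, let
$$\gamma_t=\mathbb E[\lambda(C_0)\lambda(C_t)]=\lambda^\top D_\pi P^t\lambda,\qquad t\ge0 .$$

*Assumption A1.* The entries of $P$ are positive, and those of $Q$ lie in $(0,1)$. We write $\Theta_K$ for the set of such parameters.

*Assumption A2.* The rows of $Q$ are pairwise distinct.

*Assumption A3.* The matrix $\Gamma=(\gamma_{s+t})_{0\le s,t<K}$ is invertible.

A2 is the separation condition of [6]. A1 is stronger than the recurrence assumption made there, and A3 is an additional condition.

**Proposition 1.** *The parameters that satisfy A2 and A3 and have distinct degrees form an open dense subset of $\Theta_K$ of full Lebesgue measure. For $K\ge3$, there are also parameters in $\Theta_K$ that satisfy A2 and A3 and have two equal degrees.*

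**Error measure.** For $\phi\in\{P,\pi,Q\}$, we define $\mathrm{err}(\hat\phi,\phi)$ as the minimum of $\|\hat\phi-\phi\|_\infty$ over all relabellings of the communities. For the vector $\chi$ of coefficients of the characteristic polynomial of $P$, we put $\mathrm{err}(\hat\chi,\chi)=\|\hat\chi-\chi\|_\infty$.

## 3 Estimation procedures and theoretical results

### 3.1 Minimax rates for the MSBM

**Theorem 1.** *Let $\theta^*\in\Theta_K$ satisfy A2 and A3. Let $r=3$ if its degree vector has distinct entries, and $r=4$ otherwise. Define the effective sample sizes*
$$N_P=N_\pi=n\,(d^r\wedge1),\qquad N_Q=n\,(d^r\wedge d),\qquad N_\chi=n\,(d^2\wedge1).$$
*For every sufficiently small ball $\mathcal U\subset\Theta_K$ centred at $\theta^*$, there are constants $c,A,n_0$, depending only on $\theta^*$ and $\mathcal U$, with the following property. For all $n\ge n_0$, all $\alpha\in(0,1]$ and each $\phi\in\{P,\pi,Q,\chi\}$,*
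$$\frac{c}{1\vee N_\phi}\ \le\ \inf_{\hat\phi}\ \sup_{\theta\in\mathcal U}\ \mathbb E_\theta\big[\mathrm{err}(\hat\phi,\phi)^2\big]\ \le\ \frac{A}{1\vee N_\phi}.$$
*The upper bounds are attained in time polynomial in $n$. The lower bounds do not require A3.*

Thus $P$, $\pi$ and $Q$ can be estimated consistently, uniformly over $\mathcal U$, if and only if $nd\gg n^{1-1/r}$. For $\chi$, the condition is $nd\gg n^{1/2}$.

Under our assumptions, the rate $n^{-1/2}$ of [6] for $P$ and $\pi$ is optimal, and it already holds at bounded degree. The rate of [6] for $\alpha Q$ improves from $n^{-1/2}$ to $\sqrt\alpha/n$ when $d\ge1$.

### 3.2 Time-stamped trees

**Definition 1.** A *pattern* $H$ is a finite tree with $k\ge1$ edges, together with an integer *stamp* $t(e,v)\ge0$ for each edge $e$ and each endpoint $v$ of $e$. Attach independent stationary copies $C^v$ of the chain to the vertices. The *moment* of $H$ is
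$$M_\theta(H)=\mathbb E\prod_{e=\{u,v\}}Q\big(C^u_{t(e,u)},C^v_{t(e,v)}\big).$$

A vertex of the pattern stands for a short window of consecutive nodes. Integrating out a leaf produces a factor $\lambda$. Hence patterns with one edge have moment $\bar q$, and patterns with two edges have the moments $\gamma_t$. With three edges we obtain stars and paths, whose moments are
$$\mathbb E[\lambda(C_{-s})\lambda(C_0)\lambda(C_t)]\ \ (s,t\ge0),\qquad \mathbb E[\lambda(C_s)Q(C_0,C'_0)\lambda(C'_t)]\ \ (s,t\in\mathbb Z).\tag{1}$$
Here $C'$ is an independent copy of $C$.

If all the stamps are at most $L$, we estimate $M_\theta(H)$ by
$$\hat M(H)=\frac1{(n-L)^{k+1}\alpha^k}\sum_z\ \prod_{e=\{u,v\}}X_{z_u+t(e,u),\,z_v+t(e,v)} .$$
The sum runs over all choices of $z_v\in[n-L]$ such that $|z_u-z_v|>L$ whenever $u\ne v$.

For a law $\nu$ on $[K]^{L+1}$, let $M(H;\nu,Q)$ be the moment computed with independent windows of law $\nu$. Let $\mu$ be the law of $(C_0,\dots,C_L)$. Let $\hat\mu$ be the empirical law of the windows $(C_z,\dots,C_{z+L})$, $z\in[n-L]$.

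**Lemma 1.** *Fix $H$, and let $\theta$ range over a compact subset of $\Theta_K$. For $n>2L$ and $y>0$,*
$$\mathbb E\Big[\big(\hat M(H)-M(H;\hat\mu,Q)\big)^2\,\Big|\,C\Big]\le\frac A{n(d^k\wedge d)},\qquad \mathbb P(\|\hat\mu-\mu\|_1>y)\le Ae^{-cny^2}.$$
*Consequently, $\mathbb E\big(\hat M(H)-M_\theta(H)\big)^2\le A/\big(n(d^k\wedge1)\big)$.*

A pattern with $k$ edges occurs about $nd^k$ times in the graph. The task is therefore to recover $\theta$ from patterns that are as small as possible. From now on we take $L=2K$.

### 3.3 The transition matrix and the stationary distribution

We adapt the diagonalization method of [5, 12]. Let $F$ be the matrix with columns $P^t\lambda$, and let $G$ be the matrix with rows $\lambda^\top D_\pi P^s$, for $0\le s,t<K$. Then $\Gamma=GF$, so A3 makes $F$ and $G$ invertible. For $h\in\mathbb R^K$, put
$$\Gamma_+=GPF,\qquad S[h]=G\,\mathrm{diag}(h)F,\qquad W=(D_\pi F)^\top Q\,(D_\pi F).$$
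The entries of $\Gamma$ and $\Gamma_+$ are two-edge moments. The entries of $S[\lambda]$ and $W$ are three-edge moments of the form (1).

We need a vector $g$ with distinct entries. If $r=3$, we take $g=\lambda$. If $r=4$, we take $g=QD_\pi Fw$ for a fixed $w\in\mathbb R^K$, that is,
$$g(a)=\sum_{t<K}w_t\,\mathbb E[Q(a,C'_0)\lambda(C'_t)].$$
By A2 and A3, every $w$ outside a finite union of hyperplanes gives distinct entries at $\theta^*$, and hence near $\theta^*$. In both cases $S[g]_{st}=\mathbb E[\lambda(C_{-s})g(C_0)\lambda(C_t)]$ is a known linear combination of moments of patterns with $r$ edges.

Since $\Gamma^{-1}S[h]=F^{-1}\mathrm{diag}(h)F$, the parameters are recovered as follows.

**Algorithm 1.**

1. Compute the left eigenvectors of $\Gamma^{-1}S[g]$, ordered by increasing eigenvalue and scaled to have first coordinate $1$. They are the rows of $J=\Lambda^{-1}F$.
2. Read $\Lambda$ from the diagonal of $J\Gamma^{-1}S[\lambda]J^{-1}$, and set $F=\Lambda J$.
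3. Set $P=F\Gamma^{-1}\Gamma_+F^{-1}$, and let $\pi^\top$ be the first row of $\Gamma F^{-1}\Lambda^{-1}$.
4. Set $Q=(D_\pi F)^{-\top}W(D_\pi F)^{-1}$.

The estimators $\hat P$ and $\hat\pi$, and $\hat Q$ when $d\le1$, are obtained by running this algorithm on the estimated moments. The estimator $\hat\chi$ is read from the characteristic polynomial of the estimate of $\Gamma^{-1}\Gamma_+=F^{-1}PF$. It uses only two-edge patterns.

### 3.4 The connectivity matrix

When $d>1$, the fluctuations of $\hat\mu$ would limit Algorithm 1 to the rate $n^{-1/2}$. To estimate $Q$ faster, we use identities that hold for every window law $\nu$.

Let $Y,Y'$ be independent windows of law $\nu$. Define
$$g^\nu(a)=\mathbb E\,Q(a,Y_0)\ \text{ if } r=3,\qquad g^\nu(a)=\sum_{t<K}w_t\,\mathbb E[Q(a,Y_0)Q(Y_t,Y'_0)]\ \text{ if } r=4 .$$
Note that $g^\mu=g$. The numbers
$$m_j=\mathbb E\,g^\nu(Y_0)^j\ \ (1\le j<2K),\qquad B_{jl}=\mathbb E\big[g^\nu(Y_0)^j\,Q(Y_0,Y'_0)\,g^\nu(Y'_0)^l\big]\ \ (0\le j,l<K)$$
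are known linear combinations of finitely many moments $M(H;\nu,Q)$. We put $m_0=1$.

Let $V_{aj}=g^\nu(a)^j$, and let $D$ be the diagonal matrix of the law of $Y_0$. For $0\le j,l<K$,
$$(m_{j+l})=V^\top DV,\qquad (m_{j+l+1})=V^\top D\,\mathrm{diag}(g^\nu)V,\qquad B=(DV)^\top Q\,(DV).\tag{2}$$
As in the classical moment method for mixtures [10], the eigenvalues of $(m_{j+l})^{-1}(m_{j+l+1})$ are the entries of $g^\nu$. They determine $V$, and then (2) gives $D$ and $Q$. For $d>1$, we define $\hat Q$ by applying these steps to the estimated moments.

## 4 Lower bounds

### 4.1 A total variation bound

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there are constants $A$ and $d_0\le1/(2A)$, depending only on $\varepsilon$, such that the following holds. Let $\theta,\theta'\in\Theta_K$ have all their entries at least $\varepsilon$, and let $r\ge1$ be an integer. Suppose that $M_\theta(H)=M_{\theta'}(H)$ for every pattern $H$ with fewer than $r$ edges. Then, for $d\le d_0$,*
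$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le A\,\|\theta-\theta'\|_\infty\sqrt{n(Ad)^r}+A\sqrt d+A/n .$$

The proof has three parts.

- *i) Independence.* We reveal regeneration times of the chain. They cut the nodes into independent blocks and preserve the agreement of the moments.
- *ii) Factorization.* We replace each law by one that factorizes over the connected components of the graph on the blocks. This costs $O(d)$ in divergence.
- *iii) Comparison.* The normalizing constants cancel in a symmetrized divergence, leaving a sum over trees. Trees with $k$ edges contribute at most a multiple of $n(Ad)^{r+|k-r|}\|\theta-\theta'\|_\infty^2$.

### 4.2 Rotating the communities

Fix $\theta\in\Theta_K$ and two communities $a\ne b$. Let $O_\tau$ be the rotation of $\mathbb R^K$ by the angle $\tau$ in the coordinate plane $(a,b)$. Taking square roots entrywise, define for small $\tau$
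$$\sqrt{\pi_\tau}=O_\tau\sqrt\pi,\qquad U=D_{\pi_\tau}^{-1/2}O_\tau D_\pi^{1/2},\qquad P_\tau=UPU^{-1},\qquad Q_\tau=UQU^\top .$$

**Proposition 2.** *For small $\tau$, the parameter $\theta_\tau=(P_\tau,Q_\tau)$ belongs to $\Theta_K$ and has stationary distribution $\pi_\tau$. The derivatives of $\pi_\tau$ and $P_\tau$ at $0$ are nonzero. So is that of $Q_\tau$, if rows $a$ and $b$ of $Q$ differ. Moreover:*

1. *The moments of all patterns with at most two edges are constant in $\tau$.*
2. *If $\lambda_a=\lambda_b$, the moments of all patterns with three edges are constant too.*
3. *If rows $a$ and $b$ of $Q$ coincide, then $\mathbb P_{\theta_\tau}=\mathbb P_\theta$ for all $n$ and $\alpha$.*

The lower bounds for $P$, $\pi$ and $Q$ at small $d$ follow by applying Theorem 2 along this curve.

Item 3 bears on a question raised in [6, Section 2], namely whether the time structure makes A2 unnecessary for identifiability. When $P$ is positive, it does not. Similarity transformations of this kind are classical for HMMs [7, 14].

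**Example.** Take $K=2$, $P=(I+\Pi)/2$ and $Q=yy^\top$, with either
$$\pi=(\tfrac12,\tfrac12),\ \ y=(0.4,\,0.6)\qquad\text{or}\qquad\pi=(\tfrac15,\tfrac45),\ \ y=(0.3,\,0.55).$$
In both cases $y(C_0)$ has mean $0.5$ and variance $0.01$, so $\bar q$ and all the $\gamma_t$ agree. With $o(n^{2/3})$ edges, no test can tell whether the smaller community holds half of the nodes or a fifth of them.

### 4.3 Markovian testing and the role of the rank condition

A test of independent against Markovian labels is studied numerically in [6, Appendix B.1]. The first item below gives the threshold for this problem. The other two show that the upper bounds of Theorem 1 can fail without A3.

**Proposition 3.**

1. *Let $(P,Q)\in\Theta_K$ satisfy $\gamma_t\ne\bar q^2$ for some $t\ge1$. Then $\mathrm{TV}(\mathbb P_{(P,Q)},\mathbb P_{(\Pi,Q)})$ tends to $1$ if $nd^2\to\infty$, and to $0$ if $nd^2\to0$.*
2. *If $\theta,\theta'\in\Theta_K$ have the same constant degree vector, then $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to0$ whenever $d\to0$.*
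3. *There are $\theta,\theta'\in\Theta_K$, each with independent labels and distinct degrees, that are not relabellings of each other and satisfy $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to0$ whenever $nd^{2K-1}\to0$.*

Item 2 is in line with the impossibility result of [11] for the symmetric block model. Item 3 shows that the dependence between labels is what keeps the exponent in Theorem 1 from growing with $K$.

## 5 Conclusion

The parameters of a generic MSBM can be learned from a graph in which almost every node is isolated. Among positive parameters satisfying A3, there are exactly three cases: the threshold is $n^{2/3}$ edges, the threshold is $n^{3/4}$ edges, or the model is not identifiable.

Our rates are sharp up to constants that depend on the parameter. We have not identified these constants. We have also not determined the rates when $P$ has zero entries or when A3 fails.

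# Appendix

**Guidelines for the Appendix.** Section A proves Proposition 1 and the upper bounds. Section B proves Theorem 2. Section C proves the remaining lower bounds.

We will use the following observation. If the entries of $P$ are at least $\varepsilon$, then $P^\top$ contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-\varepsilon$. Since $\pi-\pi'=P^\top(\pi-\pi')+(P-P')^\top\pi'$, it follows that
$$\|\pi-\pi'\|_1\le K\|P-P'\|_\infty/\varepsilon.\tag{3}$$

## A Proofs of the upper bounds

### A.1 Proof of Proposition 1

Let $\pi$ be uniform, and let $\lambda\in(0,\frac1{2K})^K$ be any nonconstant vector. Choose an orthonormal basis $v_2,\dots,v_K$ of $\mathbf 1^\perp$ such that $v_j^\top\lambda\ne0$ for all $j$. Put
$$P=\Pi+\sum_j\rho_jv_jv_j^\top,\qquad Q=\lambda\lambda^\top/\bar q+\eta(I-\Pi),$$
where the $\rho_j$ are small and distinct, and $\eta>0$ is small. Then A1 and A2 hold, and $Q\pi=\lambda$.

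The matrix $P$ is symmetric with simple eigenvalues, and $\lambda$ has a nonzero component along each eigenvector. Hence $F$ is invertible, and so is $\Gamma=F^\top F/K$. For $K\ge3$ we may give $\lambda$ two equal entries, which proves the second claim.

Choosing $\lambda$ with distinct entries shows that the rational function $\det\Gamma\cdot\prod_{a<b}(\lambda_a-\lambda_b)$ is not identically zero on the convex set $\Theta_K$. Its zero set is therefore closed and negligible. Distinct degrees imply A2, so the first claim follows. ∎

### A.2 Proof of Lemma 1

Condition on $C$. In each term of $\hat M(H)$, the $k$ node pairs are distinct. Only a fraction $O(1/n)$ of all choices of $z$ is excluded from the sum. Hence
$$\mathbb E[\hat M(H)\mid C]=M(H;\hat\mu,Q)+O(1/n).$$

Two terms $z,z'$ that share no node pair are independent. If they share exactly $j\ge1$ pairs, their covariance is at most $\alpha^{2k-j}$. The corresponding $j$ edges of the tree placed by $z'$ cover at least $j+1$ vertices. For each of these vertices, $z'_v$ lies within distance $L$ of a coordinate of $z$. So there are at most $An^{k+1}n^{k-j}$ such couples $(z,z')$, and
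$$\mathrm{Var}(\hat M(H)\mid C)\le A\sum_{j=1}^k\frac{n^{2k+1-j}\alpha^{2k-j}}{n^{2k+2}\alpha^{2k}}=A\sum_{j=1}^k\frac1{nd^j}.$$
Since $n^{-2}\le1/(nd)$, this proves the first inequality.

For the second, we follow [8]. The windows form a Markov chain whose kernel $\mathcal P$ mixes geometrically, uniformly in $\theta$. For an indicator function $f$, the function $h=\sum_{t\ge0}(\mathcal P^tf-\mu f)$ is bounded and satisfies $f-\mu f=h-\mathcal Ph$. Thus $(n-L)(\hat\mu f-\mu f)$ is a martingale with bounded increments, plus a bounded term. Azuma's inequality and a union bound give the claim.

The last statement follows from $|M(H;\hat\mu,Q)-M_\theta(H)|\le(k+1)\|\hat\mu-\mu\|_1$. ∎

### A.3 Proof of the upper bounds in Theorem 1

If a step of a procedure is undefined, we return an arbitrary fixed value. We clip all entries of $\hat P,\hat\pi,\hat Q$ to $[0,1]$, and those of $\hat\chi$ to $[-2^K,2^K]$. The errors are then bounded, which settles the case $N_\phi\le1$.

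Each procedure inverts matrices that are invertible at $\theta^*$ and divides by quantities that are nonzero at $\theta^*$. When it diagonalizes a matrix, that matrix has simple real eigenvalues at $\theta^*$. The procedure is therefore a Lipschitz function of its input moments on some ball $\mathcal B$ around their values at $\theta^*$.

Let $\mathcal B/2$ be the concentric ball of half the radius, and let $M\in\mathcal B/2$. For *every* input $\hat M$, the outputs at $\hat M$ and $M$ differ by at most $A\|\hat M-M\|_\infty$. Inside $\mathcal B$ this is the Lipschitz property, and outside $\mathcal B$ it follows from boundedness.

Choose $\mathcal U$ so small that $M_\theta\in\mathcal B/2$ for all $\theta\in\mathcal U$. Algorithm 1 is exact at $M_\theta$, up to relabelling, and uses patterns with at most $r$ edges. Lemma 1 then gives the bounds for $P$ and $\pi$, and for $Q$ when $d\le1$. The same argument with two-edge patterns gives the bound for $\chi$.

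Now let $d>1$. After shrinking $\mathcal U$, there is $\eta>0$ with the following property. Whenever $\theta\in\mathcal U$ and $\|\nu-\mu\|_1\le\eta$, the moments $M(\cdot\,;\nu,Q)$ lie in $\mathcal B/2$, the vector $g^\nu$ has distinct entries, and $D$ is invertible. By (2), the procedure of Section 3.4 then returns $Q$ exactly, up to relabelling. Taking $\nu=\hat\mu$ and using Lemma 1, we get
$$\mathbb E\,\mathrm{err}(\hat Q,Q)^2\le\frac A{nd}+\mathbb P(\|\hat\mu-\mu\|_1>\eta)\le\frac A{nd}.$$

Finally, each $\hat M(H)$ is a sum of polynomially many terms. ∎

## B Proof of Theorem 2

Put $\delta=\|\theta-\theta'\|_\infty$. Primes refer to $\theta'$. Since $K\le1/\varepsilon$, all constants in this section depend only on $\varepsilon$. In particular, they do not depend on $r$. We decrease $d_0$ finitely many times without further comment.

### B.1 Regeneration

We use Doeblin's splitting. The matrix $R=(P-\varepsilon\Pi)/(1-\varepsilon)$ is stochastic and preserves $\pi$. To generate the chain, cut each gap between consecutive nodes independently with probability $\varepsilon$. After a cut, draw the next label from $\pi$. Otherwise, use $R$.

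The cuts have the same law under $\theta$ and $\theta'$. Given the cuts, the resulting *blocks* carry independent stationary chains with transition matrix $R$.

Fix $\kappa\in(0,1)$ with $(1-\varepsilon)e^{20\kappa}<1$. There are at most $n$ blocks, and their lengths $\ell_\beta$ are dominated by independent geometric variables. By Chebyshev's inequality, with probability at least $1-A/n$,
$$\sum_\beta e^{10\kappa\ell_\beta}\le An .\tag{4}$$
From now on we condition on cuts that satisfy (4). This implies $\sum_\beta\ell_\beta^2\le An$. Let $p$ and $p'$ be the two conditional laws of the graph. It suffices to prove
$$\mathrm{TV}(p,p')\le A\delta\sqrt{n(Ad)^r}+A\sqrt d .$$

Let $M^R_\theta(H)$ be the moment of $H$ computed with $R$ in place of $P$.

**Lemma 2.** *If $H$ has fewer than $r$ edges, then $M^R_\theta(H)=M^R_{\theta'}(H)$.*

*Proof.* At a vertex with stamps $t_1\le\dots\le t_m$, the labels have joint law $\pi(a_1)\prod_iR^{t_{i+1}-t_i}(a_i,a_{i+1})$. Expand each factor using
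$$R^t=(1-\varepsilon)^{-t}P^t+\big(1-(1-\varepsilon)^{-t}\big)\Pi .$$
Choosing $\Pi$ splits the vertex into two independent vertices, and so splits the tree into two patterns. Hence $M^R_\theta(H)$ is a polynomial in the moments $M_\theta(H')$ of patterns with no more edges than $H$. Its coefficients depend only on $H$ and $\varepsilon$. ∎

### B.2 Clusters

A *cluster* $T$ consists of a nonempty set of blocks, with union $I(T)$, and a set $E(T)$ of node pairs inside $I(T)$ that connects these blocks. We write $k=|E(T)|$ and $\ell=|I(T)|$. We always have $\alpha\ell\le d$. The cluster is a *tree* if it has $k+1$ blocks.

Every graph decomposes uniquely into clusters, called its *components*. An isolated block without edges is a tree with $k=0$.

**Lemma 3.** *For every $k\ge0$,*
$$\sum_{T\text{ tree with }k\text{ edges}}\alpha^ke^{8\kappa\ell}\le An(Ad)^k .$$
*Moreover,*
$$\sum_{T\text{ not a tree}}(2\alpha)^ke^{6\kappa\ell}\le Ad .$$

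*Proof.* For $k=0$, the first bound follows from (4). Let $k\ge1$, and fix $k+1$ blocks of total length $\ell$. By the weighted Cayley formula, the number of tree clusters on these blocks is
$$\sum_{\text{trees}}\prod_\beta\ell_\beta^{\deg\beta}=\ell^{k-1}\prod_\beta\ell_\beta\le(k-1)!\,\kappa^{-2k}e^{2\kappa\ell}.$$
Summing over the sets of blocks, we bound the first sum by
$$\alpha^k\kappa^{-2k}\frac{(k-1)!}{(k+1)!}\Big(\sum_\beta e^{10\kappa\ell_\beta}\Big)^{k+1}\le An(Ad)^k .$$

A cluster that is not a tree consists of a spanning tree cluster and a nonempty set of further pairs. Giving each further pair the weight $2\alpha$, the total weight of these sets is at most
$$(1+2\alpha)^{\ell^2}-1\le2\alpha\ell^2e^{2d\ell}\le A\alpha e^{2\kappa\ell}.$$
By the first bound, the second sum is at most $A\alpha\sum_k2^kn(Ad)^k\le Ad$. ∎

Define the weight of a cluster by
$$u(T)=\alpha^k\,\mathbb E\Big[\prod_{\{i,j\}\in E(T)}Q(C_i,C_j)\ \exp\Big(-d\sum_{i\in I(T)}\lambda(C_i)\Big)\Big].$$
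It satisfies
$$(\varepsilon\alpha)^ke^{-d\ell}\le u(T)\le\alpha^k.\tag{5}$$
Let $\tilde p$ be the law on graphs given by $\tilde p(x)=Z^{-1}\prod_Tu(T)$, where the product runs over the components of $x$ and $Z$ is a normalizing constant. For a pair $e=\{i,j\}$, write $q_e=\alpha Q(C_i,C_j)$.

**Lemma 4.** *$\mathrm{KL}(p\,\|\,\tilde p)\le Ad$.*

*Proof.* Tilt the joint law of the labels and the graph by the density $e^\Phi/\mathbb Ee^\Phi$, where
$$\Phi=-\sum_{e\notin X}\log(1-q_e)-d\sum_{i=1}^n\lambda(C_i)+\frac{nd\bar q}2 .$$
The tilt cancels the factors $1-q_e$. Since the blocks are independent, the graph has law $\tilde p$ under the tilted measure. By data processing,
$$\mathrm{KL}(p\,\|\,\tilde p)\le\log\mathbb Ee^\Phi-\mathbb E\Phi .$$

Let $|X|$ be the number of edges, and let $\bar\pi$ be the empirical law of the labels. Since $q\le-\log(1-q)\le q+q^2$ for $0\le q\le1/2$, we have $\Phi_0-\alpha|X|\le\Phi\le\Phi_0+d^2$, where
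$$\Phi_0=\sum_eq_e-d\sum_i\lambda(C_i)+\frac{nd\bar q}2=\frac{nd}2(\bar\pi-\pi)^\top Q(\bar\pi-\pi)-\frac\alpha2\sum_iQ(C_i,C_i).$$
Thus $|\Phi_0|\le d(1+\xi)/2$ with $\xi=n\|\bar\pi-\pi\|_1^2$. Hoeffding's inequality over the blocks, together with $\sum_\beta\ell_\beta^2\le An$, gives $\mathbb P(\xi>y)\le Ae^{-cy}$. Also $\alpha\,\mathbb E|X|\le d^2$. Therefore $\log\mathbb Ee^\Phi\le Ad$ and $-\mathbb E\Phi\le Ad$. ∎

Let $p(T)$ be the probability under $p$ that $T$ is a component.

**Lemma 5.** *$|p(T)-u(T)|\le A\alpha^{k+1}e^{2\kappa\ell}$.*

*Proof.* Write $I=I(T)$, and let $\partial$ be the set of pairs that meet $I$ and do not belong to $E(T)$. Then
$$p(T)=\mathbb E\Big[\prod_{e\in E(T)}q_e\prod_{e\in\partial}(1-q_e)\Big].$$
Uniformly in the labels,
$$\sum_{e\in\partial}\log(1-q_e)=-\alpha\sum_{i\in I,\,j\notin I}Q(C_i,C_j)+O(\alpha\ell^2).$$
Indeed, the pairs inside $I$ contribute $O(\alpha\ell^2)$, and the quadratic terms contribute at most $\alpha^2n\ell\le\alpha\ell^2$.

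Condition on the labels in $I$. The double sum is then a sum, over the other blocks $\beta$, of independent variables with values in $[0,\ell\ell_\beta]$. Its mean is $(n-\ell)\sum_{i\in I}\lambda(C_i)$. By Jensen's inequality and Hoeffding's lemma,
$$\mathbb E\Big[e^{-\alpha\sum_{i\in I,j\notin I}Q(C_i,C_j)}\,\Big|\,C_I\Big]=\exp\Big(-\alpha(n-\ell)\sum_{i\in I}\lambda(C_i)+\rho\Big),$$
where $0\le\rho\le\alpha^2\ell^2\sum_\beta\ell_\beta^2/8\le A\alpha\ell^2$. Replacing $\alpha(n-\ell)$ by $d$ changes the exponent by at most $\alpha\ell^2$.

We conclude that $|\log(p(T)/u(T))|\le A\alpha\ell^2$. By (5),
$$|p(T)-u(T)|\le\alpha^k\cdot A\alpha\ell^2e^{Ad\ell}\le A\alpha^{k+1}e^{2\kappa\ell}.\qquad∎$$

**Lemma 6.** *If $T$ is a tree, then $|u(T)-u'(T)|\le A\delta\,\alpha^ke^{2\kappa\ell}(Ad)^{(r-k)_+}$.*

*Proof.* Expanding the exponential gives
$$u(T)=\alpha^k\sum_{j\ge0}\frac{(-d)^j}{j!}\sum_{i_1,\dots,i_j\in I(T)}\omega(i_1,\dots,i_j),$$
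where
$$\omega(i_1,\dots,i_j)=\mathbb E\Big[\prod_{\{i,i'\}\in E(T)}Q(C_i,C_{i'})\prod_{h=1}^j\lambda(C_{i_h})\Big].$$
If $k+j=0$, then $\omega=1$. Otherwise $\omega=M^R_\theta(H)$ for a pattern $H$ with $k+j$ edges. The vertices of $H$ are the blocks of $T$, together with one new leaf for each $i_h$, and the stamps are the positions within the blocks. By Lemma 2, $\omega=\omega'$ whenever $k+j<r$.

By (3), the two laws of the labels on $I(T)$ are within $A\delta\ell$ in total variation. Each of the $k+j$ factors lies in $[0,1]$ and changes by at most $A\delta$. Since $k<\ell$, we obtain in all cases
$$|\omega-\omega'|\le A\delta(\ell+k+j)\le A\delta\,2^je^{\kappa\ell}.$$
There are $\ell^j$ choices of indices, and $(d\ell)^j/j!\le(d/\kappa)^je^{\kappa\ell}$. Summing the geometric series over $j\ge(r-k)_+$ proves the lemma. ∎

### B.3 Conclusion of the proof

Put $s(T)=\log(u'(T)/u(T))$. Then $\log(\tilde p'/\tilde p)(x)$ equals $\log(Z/Z')$ plus the sum of $s(T)$ over the components of $x$. The normalizing constants cancel in the identity
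$$\mathrm{KL}(p'\|\tilde p)+\mathrm{KL}(p\|\tilde p')=\mathrm{KL}(p\|\tilde p)+\mathrm{KL}(p'\|\tilde p')+\sum_Ts(T)\big(p'(T)-p(T)\big).\tag{6}$$
By Lemma 4, the first two terms on the right are at most $Ad$.

By (5), $|s(T)|\le k\log(1/\varepsilon)+d\ell\le A2^ke^{\kappa\ell}$. By Lemmas 5 and 3, replacing $p(T),p'(T)$ with $u(T),u'(T)$ changes the sum in (6) by at most
$$A\alpha\sum_T(2\alpha)^ke^{3\kappa\ell}\le A\alpha n=Ad .$$
After this replacement, the clusters that are not trees contribute at most $Ad$, by (5) and Lemma 3.

For a tree, Lemma 6 and (5) give
$$s(T)\big(u'(T)-u(T)\big)\le\frac{(u'(T)-u(T))^2}{u(T)\wedge u'(T)}\le A\delta^2\varepsilon^{-k}\alpha^ke^{5\kappa\ell}(Ad)^{2(r-k)_+}.$$
Since $k+2(r-k)_+=r+|k-r|$, Lemma 3 bounds the sum over all trees by
$$A\delta^2n\sum_{k\ge0}(Ad)^{r+|k-r|}\le A\delta^2n(Ad)^r .$$

Hence (6) yields $\mathrm{KL}(p'\|\tilde p)\le A\delta^2n(Ad)^r+Ad$. We conclude by applying Pinsker's inequality to both terms of
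$$\mathrm{TV}(p,p')\le\mathrm{TV}(p,\tilde p)+\mathrm{TV}(p',\tilde p).\qquad∎$$

## C Proofs of the remaining lower bounds

### C.1 Proof of Proposition 2

The definitions give
$$U\mathbf 1=\mathbf 1,\qquad U^\top D_{\pi_\tau}U=D_\pi,\qquad\text{and hence}\qquad U^\top\pi_\tau=\pi.\tag{7}$$
It follows that $P_\tau\mathbf 1=\mathbf 1$, that $\pi_\tau^\top P_\tau=\pi_\tau^\top$, and that $\lambda_\tau=Q_\tau\pi_\tau=U\lambda$. By continuity, $\theta_\tau\in\Theta_K$ for small $\tau$.

*Derivatives.* Dots denote derivatives at $\tau=0$. Orient the rotation so that $\sqrt{\pi_\tau(a)}=\sqrt{\pi_a}\cos\tau+\sqrt{\pi_b}\sin\tau$. Then $\dot\pi_a=2\sqrt{\pi_a\pi_b}\ne0$, and (3) forces $\dot P\ne0$.

The nonzero entries of $\dot U$ are
$$\dot U_{ab}=-\dot U_{aa}=\sqrt{\pi_b/\pi_a},\qquad\dot U_{ba}=-\dot U_{bb}=-\sqrt{\pi_a/\pi_b}.$$
From $\dot Q=\dot UQ+Q\dot U^\top$ we get, for $l\notin\{a,b\}$,
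$$\dot Q_{al}=\dot U_{ab}(Q_{bl}-Q_{al}),\qquad\dot Q_{aa}=2\dot U_{ab}(Q_{ab}-Q_{aa}),\qquad\dot Q_{bb}=2\dot U_{ba}(Q_{ab}-Q_{bb}).$$
These all vanish only if rows $a$ and $b$ of $Q$ coincide.

*Item 1.* By (7), $\pi_\tau^\top\lambda_\tau=\bar q$, and
$$\lambda_\tau^\top D_{\pi_\tau}P_\tau^t\lambda_\tau=\lambda^\top U^\top D_{\pi_\tau}UP^t\lambda=\gamma_t .$$

*Item 2.* The matrix $U$ agrees with the identity outside the block $\{a,b\}^2$. So if $h_a=h_b$, then $U$ commutes with $\mathrm{diag}(h)$, and $Uh=U\mathrm{diag}(h)\mathbf 1=h$.

If $\lambda_a=\lambda_b$, this gives $\Lambda_\tau=\Lambda=U\Lambda U^{-1}$. By (7), the star moments $\lambda^\top D_\pi P^s\Lambda P^t\lambda$ are unchanged.

The path moments in (1) equal $f_s^\top D_\pi QD_\pi f_t$, where
$$f_t=P^t\lambda\ \ (t\ge0),\qquad f_t=D_\pi^{-1}(P^\top)^{|t|}D_\pi\lambda\ \ (t<0).$$
By (7), the rotation replaces $f_t$ with $Uf_t$ in both cases. Applying (7) once more shows that the path moments are unchanged.

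*Item 3.* Every column $h$ of $Q$ satisfies $h_a=h_b$. Hence $UQ=Q$ and $Q_\tau=Q$. Merge $a$ and $b$ into one class, and leave the other communities as singletons. Given the labels, the law of the graph depends only on their classes.

Let $E_y$ be the coordinate projection onto the class $y$. A sequence of classes has probability $\pi^\top E_{y_1}PE_{y_2}\cdots PE_{y_n}\mathbf 1$. Since $U$ commutes with each $E_y$, (7) shows that this probability does not depend on $\tau$. ∎

### C.2 Proof of the lower bounds in Theorem 1

We use Le Cam's two-point bound. If $\theta,\theta'\in\mathcal U$ and $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$, then the minimax risk for $\phi$ is at least $\mathrm{err}(\phi(\theta),\phi(\theta'))^2/8$.

For $\phi\in\{P,\pi,Q\}$, take the curve $\theta_\tau$ of Proposition 2 through $\theta^*$. If $r=4$, choose $a,b$ with equal degrees. The moments of all patterns with fewer than $r$ edges are constant along the curve.

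Each relabelling either fixes $\phi(\theta^*)$ or moves it by a fixed positive distance. For small $\tau$, the identity is therefore an optimal relabelling. Since the derivatives are nonzero by Proposition 2 and A2,
$$\mathrm{err}(\phi(\theta_\tau),\phi(\theta^*))\ge c\tau .$$

For $\phi=\chi$, take instead the curve $\theta_\tau=((1-\tau)P^*+\tau I,\ Q^*)$. It preserves $\pi$ and $\bar q$, so Theorem 2 applies with exponent $2$. The trace changes by $\tau(K-\mathrm{tr}P^*)$, so the same separation holds.

In all cases $\|\theta_\tau-\theta^*\|_\infty\le A\tau$. Set $\tau=c_1(1\vee N_\phi)^{-1/2}$, where $c_1$ is a small constant. Choose $d_1\le d_0\wedge1$ and $n_0$ so that the last two terms in Theorem 2 sum to at most $1/4$ when $d\le d_1$ and $n\ge n_0$.

*Case $d\le d_1$.* Theorem 2 gives $\mathrm{TV}(\mathbb P_{\theta^*},\mathbb P_{\theta_\tau})\le A\tau\sqrt{N_\phi}+1/4\le1/2$.

*Case $d>d_1$.* Here $N_P,N_\pi,N_\chi\asymp n$ and $N_Q\asymp nd$. We bound the divergence by revealing the labels.

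- For $\phi\in\{P,\pi,\chi\}$, move only $P$ along the curve. The divergence is at most that between the two chains, which is at most $An\tau^2$.
- For $\phi=Q$, move only $Q$. The divergence is a sum of $\binom n2$ averaged Bernoulli divergences, each at most $A\alpha\tau^2$. The total is at most $And\tau^2$.

Pinsker's inequality again gives $\mathrm{TV}\le1/2$.

In both cases the minimax risk is at least $c\tau^2$, as claimed. ∎

### C.3 Proof of Proposition 3

*Item 1.* The two parameters share $\bar q$, so Theorem 2 applies with $r=2$. This settles the case $nd^2\to0$. They differ in the two-edge moment $\gamma_t$, which equals $\bar q^2$ under $(\Pi,Q)$. By Lemma 1, this moment is estimated consistently when $nd^2\to\infty$.

*Item 2.* If $\lambda=\bar q\mathbf 1$, removing leaves one at a time shows that every pattern with $k$ edges has moment $\bar q^k$. Apply Theorem 2 and let $r\to\infty$.

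*Item 3.* Take $P=\Pi$ and $Q=yy^\top$, with $0<y_1<\dots<y_K<1$. The moment of a pattern with $k$ edges is a product of numbers $\sum_a\pi_ay_a^j$ with $j\le k$.

The pairs $(\pi,y)$ form an open set of dimension $2K-1$. By invariance of domain, the continuous map that sends $(\pi,y)$ to these numbers for $1\le j\le2K-2$ is not injective. Take two pairs with the same image. Their degree vectors are strictly increasing, so the two parameters are not relabellings of each other. Apply Theorem 2 with $r=2K-1$. ∎
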